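# Unbiased Statistics from One Excursion Set: a Converse to the Gaussian Kinematic Formula and a Fourth Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

One excursion set of a stationary isotropic Gaussian field on $\mathbb R^2$ is observed in a bounded rectangle. The mean, the variance and the correlation function are unknown. The three Lipschitz-Killing densities can be estimated without bias, and they depend only on the *effective level* $s$ and the *effective spectral moment* $w$. We ask which other functions of $(s,w)$ can be estimated without bias, simultaneously for all $C^3$ fields whose covariance is not $C^\infty$. We prove that they form a finite-dimensional space, spanned by the constants and by Gaussian Euler characteristic densities of bounded dimension. The estimator is only assumed to be measurable and integrable. In particular, neither $s$ nor $w$ has an unbiased estimator. The three classical densities do not exhaust the space: for the same fields, we build from the planar image an unbiased estimator of the three-dimensional Euler characteristic density. These four densities and the constants span exactly the estimable functions that are $o(w^2)$ uniformly in $s$. Whether a density of dimension four or more is estimable is left open.

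**Key words:** Excursion sets, Gaussian kinematic formula, Unbiased estimation, Stereology

**AMS Classification:** 60G60, 62M40, 60D05

## 1 Introduction

Area, perimeter and Euler characteristic, the three Lipschitz-Killing (LK) curvatures of a planar set, are the usual summaries of a binary image. Suppose that the image is the excursion set above a level $u$ of a stationary isotropic Gaussian field $X$. By the Gaussian kinematic formula (Taylor (2006), Adler and Taylor (2007)), the means of these summaries do not involve the shape of the correlation function. Many inference procedures rest on formulas of this kind; see Biermé et al. (2019), Telschow et al. (2019) or Azaïs et al. (2025).

Di Bernardino and Duval (2022) consider a field with unknown mean $\mu$, variance $\sigma^2$ and second spectral moment $\lambda$. They show that the LK densities depend on two numbers only, the effective level $s_u=(u-\mu)/\sigma$ and the effective spectral moment $w=\lambda/\sigma^2$. Their estimators of the densities are unbiased, but their Remark 3 notes a bias in the resulting estimators of $s_u$ and $w$. This suggests the question studied here: *which functions of $(s_u,w)$ can be estimated without bias from one excursion set, when the correlation function is unknown?*

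**A converse to the kinematic formula** Let $K_j(s,w)$ be the Euler characteristic density of a Gaussian excursion set in dimension $j$. Up to constant factors, the planar LK densities are $K_0,K_1,K_2$. Theorem 2.1 states that if the mean of a statistic depends only on $(s_u,w)$, then it is a linear combination of $1,K_0,\dots,K_J$, where $J$ is a universal constant. The hypothesis is needed only for $C^3$ fields whose covariance has compact support and is not $C^\infty$. The statistic need not be additive, local, invariant or continuous, and it may have infinite variance. So the bias in estimating $s_u$ and $w$ cannot be removed, however large the window.

**A fourth density** One could expect that $J=2$, but this is false. When the covariance is not $C^\infty$, the fine irregularity of the boundary of the image determines $\|\nabla X\|$ along that boundary, up to one multiplicative constant (Theorem 3.1). This yields an unbiased estimator of $K_3$ (Theorem 3.2). For a field defined on $\mathbb R^3$, this is the one LK density that Crofton's formula does not recover from planar sections. Together, the two results characterize the estimable functions of growth $o(w^2)$ for these fields (Theorem 4.1).

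**Related results** Hadwiger (1957) characterizes the LK curvatures among continuous invariant valuations; see Knoerr (2026) for measurable valuations on polytopes. Svane (2014) proves that local digital estimators of intrinsic volumes other than the volume are asymptotically biased. These results assume a structure on the functional, whereas we only assume a property of its mean. We know of no earlier converse of this type.

Several of our tools have classical antecedents. Unbiased estimation of a normal mean was linked to the heat equation by Kolmogorov (1950), and mixtures were used to rule out unbiased estimators by Bickel and Lehmann (1969). The change of measure at high levels is of the kind used by Siegmund and Yakir (2000). Local scales are estimated by quadratic variations in Istas and Lang (1997) and Anderes and Chatterjee (2009), where the values of the field are observed. Curtis et al. (1987) reconstruct band-limited functions from a level set; that argument relies on analyticity, which our assumption excludes.

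**Outline of the paper** The rest of this section sets up the model. Section 2 proves the converse, and Section 3 constructs the new estimator. Section 4 combines them, and Section 5 lists what remains open. The technical propositions are proved in Appendix A.

### 1.1 Definitions and assumptions

We write $|\cdot|$ for the modulus or the area, $\|\cdot\|$ for the Euclidean norm and $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. Positive constants $c,C$ may change from line to line. The window $T$ is a fixed compact rectangle with non-empty interior. Let $r$ denote the covariance function of $X$.

**(H0)** $X$ is a stationary isotropic Gaussian field on $\mathbb R^2$ with $C^3$ paths, mean $\mu$, variance $\sigma^2>0$ and $\mathbb V(\nabla X(0))=\lambda I_2$, $\lambda>0$.

**(H1)** $r$ is not of class $C^\infty$.

**(H2)** $r$ has compact support.

Let $\mathcal M_i$ be the class of fields satisfying (H0) to (H$i$), so that $\mathcal M_2\subset\mathcal M_1\subset\mathcal M_0$. For instance, every Matérn field with $C^3$ paths belongs to $\mathcal M_1$.

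The observed image is $T\cap E_X(u)$, where $E_X(u)=\{t:X(t)\ge u\}$. A *statistic* is a real Borel function on the closed subsets of $T$. These carry the Hausdorff metric, with $\emptyset$ as an isolated point.

**Definition 1.1** (Estimable function). *A function $g:\mathbb R\times(0,\infty)\to\mathbb R$ is estimable over $\mathcal M_i$ if there is a statistic $F$ such that, for all $X\in\mathcal M_i$ and $u\in\mathbb R$, the variable $F(T\cap E_X(u))$ is integrable and*
$$\mathbb E[F(T\cap E_X(u))]=g(s_u,w).$$

A function that is estimable over one class is estimable over any smaller class.

### 1.2 Kinematic densities

Let $\varphi$ and $\psi$ be the density and the tail function of $\mathcal N(0,1)$. Let $H_j$ be the Hermite polynomials, so that $H_0=1$, $H_1(s)=s$ and $H_2(s)=s^2-1$. Set
$$K_0(s,w)=\psi(s),\qquad K_j(s,w)=\Big(\frac{w}{2\pi}\Big)^{j/2}H_{j-1}(s)\varphi(s),\quad j\ge1. \tag{1}$$
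In the notation of Di Bernardino and Duval (2022), the LK densities are $C_2^*=K_0$, $C_1^*=\frac\pi2K_1$ and $C_0^*=K_2$. They are estimable over $\mathcal M_0$ (see their Remark 1, Biermé et al. (2019), or Remark 1 below). In particular, the area fraction $|T\cap E_X(u)|/|T|$ has mean $K_0$.

## 2 Estimable functions of the *effective level* and *effective spectral moment*

**Theorem 2.1** (Converse to the kinematic formula). *Let $J=10^5$. Every function that is estimable over $\mathcal M_2$ is a linear combination of $1,K_0,\dots,K_J$.*

No attempt has been made to optimize $J$. The next statement is read off from (1).

**Corollary 2.1.** *Let $g$ be estimable over $\mathcal M_2$. If $g$ depends on $w$ only, it is constant. If $g$ depends on $s$ only, or is bounded, it is an affine function of $\psi(s)$. In particular, $s_u$, $w$ and $\sqrt w$ are not estimable.*

Fix an unbiased estimator $F$ of $g$. After subtracting a constant and a multiple of the area fraction, we may assume that
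$$F(\emptyset)=F(T)=0. \tag{2}$$
Put $G(m,\tau)=g(m/\sqrt\tau,1/\tau)$. For a centered field of $\mathcal M_2$,
$$\mathbb E[F(T\cap E_X(u))]=G\big(u/\sqrt\lambda,\ \sigma^2/\lambda\big). \tag{3}$$
The proof tests (3) on three families of fields. The first imitates, inside the window, the addition of a random constant. Let $p_\tau$ denote the density of $\mathcal N(0,\tau)$.

**Proposition 2.1** (Heat equation). *For all $\tau,\tau'>0$, one has $G(\cdot,\tau+\tau')=G(\cdot,\tau)*p_{\tau'}$.*

The second family consists of fields dominated by a single high frequency.

**Proposition 2.2** (High frequencies). *Let $k_n=2^{2^n}$. There are numbers $0<\tau_n\le Ck_n^{-2}$ such that, for all large $n$ and all $m\in\mathbb R$,*
$$|G(m,\tau_n)|\le\exp\big(k_n^{7/4}-c\,k_n^2m^2\big).$$

By these two propositions, the integral in
$$A(z):=e^{-\tau z^2/2}\int_{\mathbb R}e^{zm}G(m,\tau)\,dm,\qquad z\in\mathbb C, \tag{4}$$
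converges absolutely, and $A$ is an entire function that does not depend on $\tau>0$. The third family is observed at high levels, where a non-empty image is typically confined to a very small disc.

**Proposition 2.3** (High levels). *For real $x$, one has $|A(x)|\le C(1+|x|)^{J-1}$.*

The three propositions are proved in Section A.2. The difficulty in the last two is that $F$ may be arbitrarily large on rare images. Bounds on probabilities are therefore insufficient, and we use pointwise bounds on likelihood ratios.

*Proof of Theorem 2.1.* Taking $\tau=\tau_n$ in (4) gives
$$|A(z)|\le C\exp\big(k_n^{7/4}+C|z|^2/k_n^2\big).$$
On the circle of radius $\varrho_n=k_n^{15/8}$, we get $\log|A|\le Ck_n^{7/4}=o(\varrho_n)$.

The function $\log|A(z)/(z+i)^{J-1}|$ is subharmonic in the upper half-plane. By Proposition 2.3 it is at most $C$ on the real axis. In the half-disc of radius $\varrho_n$, the harmonic measure of the arc seen from a fixed point is $O(1/\varrho_n)$. Letting $n\to\infty$, we find that the function is at most $C$ in the whole half-plane. The lower half-plane is treated in the same way. By Liouville's theorem, $A(z)=\sum_{j<J}b_jz^j$.

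Now
$$\int e^{zm}(-\partial_m)^jp_\tau(m)\,dm=z^je^{\tau z^2/2},\qquad (-\partial_m)^jp_\tau(m)=\tau^{-(j+1)/2}(H_j\varphi)(m/\sqrt\tau).$$
Moreover, $G(\cdot,\tau)$ is continuous by Propositions 2.1 and 2.2. Uniqueness of the Fourier transform yields
$$g(s,w)=\sum_{j<J}b_j\,w^{(j+1)/2}H_j(s)\varphi(s).$$
Adding back the terms removed in (2) ends the proof. $\square$

## 3 Unbiased estimation of a fourth density

### 3.1 Recovering the gradient along the boundary

Fix $u$. Under (H0), almost surely no critical point of $X$ lies at level $u$ (Azaïs and Wschebor (2009), Proposition 6.11). So $\Gamma=\{X=u\}\cap\mathring T$ is a $C^3$ curve, and it is the boundary of the image in $\mathring T$.

At $P\in\Gamma$, let $\mathbf n$ be the unit normal pointing into the excursion set, and let $(\mathbf e,\mathbf n)$ be a direct orthonormal frame. Near $P$, the curve is a graph
$$x\mapsto P+x\mathbf e+\gamma_P(x)\mathbf n,\qquad \gamma_P(0)=\gamma_P'(0)=0.$$

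In what follows, $h$ ranges over $\{2^{-1},2^{-2},\dots\}$, $n_h=\lfloor h^{-1/4}\rfloor$, and $\Delta_h^p$ is the $p$-th forward difference with step $h$. Define
$$Q_{p,h}(P)=\Big(\frac1{n_h}\sum_{i=0}^{n_h-1}\big(\Delta_h^p\gamma_P(ih)\big)^2\Big)^{1/2},\qquad \widehat\alpha_p(P)=\inf\Big\{\beta:\sum_hh^{-\beta}Q_{p,h}(P)=\infty\Big\}.$$
We set $Q_{p,h}(P)=0$ for the finitely many $h$ for which the graph does not extend far enough inside $T$. These quantities depend on the image only.

**Theorem 3.1.** *Let $X\in\mathcal M_1$ and $u\in\mathbb R$. Almost surely, for all large enough $p$ and all $P,P'\in\Gamma$,*
$$\frac{\|\nabla X(P')\|}{\|\nabla X(P)\|}=\lim_{\varepsilon\to0}\frac{\sum_{h\ge\varepsilon}h^{-\beta}Q_{p,h}(P)}{\sum_{h\ge\varepsilon}h^{-\beta}Q_{p,h}(P')},\qquad\text{where }\beta=\widehat\alpha_p(P)+\frac1{50}. \tag{5}$$

The formula uses no knowledge of the law of $X$, and the spectrum is not required to behave like a power. Let $\Pi$ be the spectral measure of $r$, and put
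$$\alpha_*=\sup\Big\{\alpha\ge0:\int\|\xi\|^{2\alpha}d\Pi<\infty\Big\},\qquad v_h^2=\int\big(2\sin(h\xi_1/2)\big)^{2p}d\Pi(\xi).$$
Assumptions (H0) and (H1) give $3\le\alpha_*<\infty$.

**Proposition 3.1.** *Let $X\in\mathcal M_1$ and let $p>2\alpha_*$ be an integer.*

*(i) The series $\sum_hh^{-\beta}v_h$ converges for $\beta<\alpha_*$ and diverges for $\beta>\alpha_*$.*

*(ii) Almost surely, for every $P\in\Gamma$, one has $\|\nabla X(P)\|\,Q_{p,h}(P)=v_h+O(h^{\alpha_*+1/25})$.*

The proof is given in Section A.3.

*Proof of Theorem 3.1.* For $p>2\alpha_*$, Proposition 3.1 gives $\widehat\alpha_p(P)=\alpha_*$. With $\beta=\alpha_*+1/50$, it also gives
$$\|\nabla X(P)\|\sum_{h\ge\varepsilon}h^{-\beta}Q_{p,h}(P)=\sum_{h\ge\varepsilon}h^{-\beta}v_h+O(1).$$
The sum on the right tends to infinity and does not depend on $P$. $\square$

### 3.2 The estimator

Let $\kappa(P)=\gamma_P''(0)$ be the curvature of $\Gamma$. Let $\vartheta$ be the derivative of $\log\|\nabla X\|$ along $\Gamma$ with respect to arc length $\ell$. By Theorem 3.1, $\vartheta$ is determined by the image.

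**Theorem 3.2** (Fourth density). *There is a statistic $\widehat K_3$ such that, for all $X\in\mathcal M_1$ and $u\in\mathbb R$,*
$$\widehat K_3=\frac1{2\pi^2|T|}\int_\Gamma\big(\kappa^2-3\vartheta^2\big)\,d\ell\quad\text{almost surely.} \tag{6}$$
*It is integrable, and*
$$\mathbb E[\widehat K_3]=K_3(s_u,w)=\frac{w^{3/2}}{(2\pi)^2}(s_u^2-1)e^{-s_u^2/2}.$$

*Proof.* We first check measurability. Consider the functions $y\in C^3(T)$ with no critical zero. The transversal intersections of $\{y=0\}\cap\mathring T$ with the rational horizontal and vertical lines form a countable dense subset of that curve. Let $\mathcal Y$ be the set of those $y$ for which (5) holds at all pairs of such points, for all large $p$. It is a Borel set, and it contains $X-u$ almost surely.

On $\mathcal Y$, the right side of (6) is a Borel function of $y$. By (5), it takes the same value at any two functions with the same image $\{y\ge0\}$. Lusin's separation theorem (Kechris (1995), Theorem 14.7) then shows that it is a Borel function of the image.

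To compute the mean, let $Y=(X-\mu)/\sigma$ and $s=s_u$. Implicit differentiation gives
$$\kappa=-\frac{\partial^2_{\mathbf{ee}}Y}{\|\nabla Y\|},\qquad\vartheta=\frac{\partial^2_{\mathbf{en}}Y}{\|\nabla Y\|}.$$
We use the weighted Rice formula (Azaïs and Wschebor (2009), Theorem 6.10, with monotone convergence). For $f\ge0$ continuous on $\{\nabla Y\neq0\}$, it reads
$$\mathbb E\int_\Gamma f(\nabla Y,\nabla^2Y)\,d\ell=|T|\,\varphi(s)\,\mathbb E\big[f(\nabla Y,\nabla^2Y)\,\|\nabla Y\|\ \big|\ Y=s\big]. \tag{7}$$

At a fixed point, $\nabla Y\sim\mathcal N(0,wI_2)$ is independent of $(Y,\nabla^2Y)$, and $\mathbb E\|\nabla Y\|^{-1}=\sqrt{\pi/(2w)}$. Hence (6) is integrable, and by isotropy we may replace $(\mathbf e,\mathbf n)$ by the canonical basis.

Let $w_4=\mathbb V(\partial_{11}^2Y)$. Isotropy gives
$$\mathbb V(\partial^2_{12}Y)=w_4/3,\qquad \mathrm{Cov}(Y,\partial^2_{11}Y)=-w,\qquad\mathrm{Cov}(Y,\partial^2_{12}Y)=0.$$
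Therefore
$$\mathbb E\big[(\partial^2_{11}Y)^2-3(\partial^2_{12}Y)^2\ \big|\ Y=s\big]=(w_4-w^2+w^2s^2)-w_4=w^2(s^2-1).$$
By (7), the mean of (6) is $(2\pi^2)^{-1}\sqrt{\pi/2}\;w^{3/2}(s^2-1)\varphi(s)=K_3(s,w)$. $\square$

**Remark 1** (A common formula). The same computation gives, for $j=1,2,3$,
$$\mathbb E\int_\Gamma\mathrm{Re}\,\big(\kappa+i\sqrt3\,\vartheta\big)^{j-1}d\ell=d_j\,|T|\,K_j(s_u,w),\qquad(d_1,d_2,d_3)=(\pi,2\pi,2\pi^2).$$
The cases $j=1,2$ are the perimeter and the total curvature, and they need only (H0). For $j=4$ absolute integrability is lost, because $\mathbb E\|\nabla Y\|^{-2}=\infty$.

## 4 Characterization of the estimable functions

**Theorem 4.1.**

*(i) For $i=0,1,2$, there is a set $\mathcal J_i\subset\{0,\dots,J\}$, independent of $T$, such that the functions estimable over $\mathcal M_i$ are exactly the linear combinations of $1$ and the $K_j$, $j\in\mathcal J_i$. Moreover, $\{0,1,2\}\subset\mathcal J_0$ and $\{0,1,2,3\}\subset\mathcal J_1\subset\mathcal J_2$.*

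*(ii) Suppose that $\sup_s|g(s,w)|=o(w^{3/2})$ as $w\to\infty$. Then $g$ is estimable over $\mathcal M_0$ if and only if it is a linear combination of $1$ and the three LK densities.*

*(iii) Suppose that $\sup_s|g(s,w)|=o(w^2)$ as $w\to\infty$. Then $g$ is estimable over $\mathcal M_1$ if and only if it is a linear combination of $1$, the three LK densities and $K_3$.*

*Proof.* Let $g$ be estimable over $\mathcal M_i$ in the window $T$. By Theorem 2.1, $g=b+\sum_{j\le J}b_jK_j$.

Let $T'$ be any window. For small $\delta>0$, some homothety $\phi$ of ratio $\delta$ maps $T$ into $T'$. The field $X\circ\phi$ belongs to $\mathcal M_i$ and has effective spectral moment $\delta^2w$. Its image in $T$ is a Borel function of the image of $X$ in $T'$. So
$$g(s,\delta^2w)=b+\sum_j b_j\delta^jK_j(s,w)$$
is estimable in $T'$. Taking linear combinations over $J+1$ values of $\delta$, we see that each $K_j$ with $j\ge1$ and $b_j\ne0$ is estimable in $T'$. Together with Section 1.2 and Theorem 3.2, this proves (i).

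If $j\geq1$ is the largest index with $b_j\ne0$, then $\sup_s|g(s,w)|$ is of order $w^{j/2}$ as $w\to\infty$. This gives (ii) and (iii). $\square$

## 5 Conclusions and discussion

When the correlation function is unknown, the functions of $(s_u,w)$ that one image estimates without bias form a finite-dimensional space, spanned by constants and kinematic densities. For fields of finite smoothness, this space is strictly larger than the one given by the LK curvatures.

Two points are not settled. We do not know whether $\mathcal J_1$ contains an index $j\ge4$; Remark 1 rules out only the most direct candidate. We also do not know whether $3\in\mathcal J_0$, since Theorem 3.1 uses (H1).

Theorem 2.1 concerns estimators that are unbiased over a whole class of correlation functions. It makes no claim about a fixed parametric family. Finally, $\widehat K_3$ needs the boundary at infinite resolution, and this cannot be avoided. A statistic of a fixed finite grid of pixels is bounded, so by Corollary 2.1 it can be unbiased only for an affine function of $\psi(s_u)$.

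## A Proofs

### A.1 Preliminary results

**A family of fields** Fix a radial $C^\infty$ covariance function $b$ with $b(0)=1$, supported in the unit disc. Its spectral density $f_b$ is a Schwartz probability density. For a finite rotation-invariant measure $\nu$ with finite eighth moment, put
$$r_\nu(t)=b(t)\int e^{it\cdot\eta}d\nu(\eta).$$
This is a $C^8$ covariance function with spectral density $f_b*\nu$. Set
$$d\nu_0=\langle\eta\rangle^{-40}d\eta,\qquad d\nu_1=\langle\eta\rangle^{-43}d\eta.$$
If $\nu\ge c\nu_0$, a Gaussian field with covariance $r_\nu$ belongs to $\mathcal M_2$.

Let $L=2\,\mathrm{diam}(T)+2$ and $\Lambda=(2\pi/L)\mathbb Z^2$. For $\xi\in\Lambda$, put
$$a_\nu(\xi)=(2\pi/L)^2(f_b*\nu)(\xi),\qquad e_\xi(t)=\cos(\xi\cdot t)+\sin(\xi\cdot t).$$
With independent standard normal variables $Z_\xi$, define the periodic field
$$X_\nu=\sum_{\xi\in\Lambda}\sqrt{a_\nu(\xi)}\,Z_\xi\,e_\xi.$$
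By Poisson summation, its covariance is $\sum_{n\in\mathbb Z^2}r_\nu(\cdot+Ln)$, which equals $r_\nu$ on $T-T$. So on $T$, the field $X_\nu$ has the law of the centered isotropic field with covariance $r_\nu$. The sum of independent copies of $X_\nu$ and $X_{\nu'}$ has the law of $X_{\nu+\nu'}$.

Since $f_b$ is a Schwartz function, for every $q\ge0$,
$$\sum_\xi\langle\xi\rangle^qa_\nu(\xi)\le C_q\int\langle\eta\rangle^qd\nu,\qquad a_\nu(\xi)\le\frac{C_q\,\nu(\mathbb R^2)}{(1+\mathrm{dist}(\xi,\mathrm{supp}\,\nu))^q}. \tag{8}$$
If $d\nu=\langle\eta\rangle^{-q}d\eta$, then $a_\nu\asymp\langle\xi\rangle^{-q}$. We write $a_0=a_{\nu_0}$ and $a_1=a_{\nu_1}$. Thus $a_1/a_0\asymp\langle\xi\rangle^{-3}$ is summable over $\Lambda$.

**Lemma A.1** (Comparison). *Suppose that $a=a_\nu$ and $a^*=a_{\nu^*}$ satisfy $0<a<a^*$ and $D:=\sum_\xi\log(a^*/a)<\infty$. Let $\Psi\ge0$ be a measurable functional.*

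*(i) For any deterministic function $f=\sum_\xi f_\xi e_\xi$,*
$$\mathbb E[\Psi(X_\nu+f)]\le\exp\Big(\frac D2+\frac12\sum_\xi\frac{f_\xi^2}{a^*-a}\Big)\mathbb E[\Psi(X_{\nu^*})].$$

*(ii) For $l\in\{0,1\}$, let $V_l=\sum_\xi\langle\xi\rangle^{2l}\big(a+\frac{a^2}{a^*-a}\big)$. Then, with an absolute constant $c>0$,*
$$\mathbb E\big[\Psi(X_\nu)\exp\big(c\|X_\nu\|_{C^l}^2/V_l\big)\big]\le e^{D/2}\,\mathbb E[\Psi(X_{\nu^*})].$$

*Proof.* The ratio of the densities of $\mathcal N(f_\xi,a)$ and $\mathcal N(0,a^*)$ is at most
$$\sqrt{a^*/a}\,\exp\Big(\frac{f_\xi^2}{2(a^*-a)}\Big).$$
This gives (i) for functionals of finitely many coefficients. The general case follows by a monotone class argument.

The likelihood ratio of $X_\nu$ with respect to $X_{\nu^*}$ is the limit of a bounded martingale. At $y=\sum_\xi y_\xi e_\xi$, it equals $\exp(D/2-\mathcal Q/2)$, where $\mathcal Q=\sum_\xi y_\xi^2(1/a-1/a^*)$. Since $(1/a-1/a^*)^{-1}=a+a^2/(a^*-a)$, the Cauchy-Schwarz inequality gives $\|y\|_{C^l}^2\le C\mathcal QV_l$. This proves (ii). $\square$

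**The functional $\Phi$** For $F$ as in Section 2, put $\Phi(y)=|F(T\cap\{y\ge0\})|$. We use only the following properties, which $y\mapsto\Phi(-y)$ shares.

- $\Phi(y)$ depends only on the sign of $y$ on $T$.
- By (2), $\Phi(y)=0$ unless $y$ has a zero in $T$.
- $\mathbb E[\Phi(X_\nu)]<\infty$ whenever $\nu\ge c\nu_0$.

**Two Gaussian inequalities** Let $B_1,B_2$ be closed symmetric convex sets, and let $U,U'$ be independent centered Gaussian vectors in a separable Banach space. Then
$$\mathbb P(U'\in B_1)\ge\mathbb P(U+U'\in B_1)$$
by Anderson (1955), and
$$\mathbb P(U'\in B_1\cap B_2)\ge\mathbb P(U'\in B_1)\,\mathbb P(U'\in B_2)$$
by Royen (2014).

### A.2 Proofs of the results of Section 2

#### Proof of Proposition 2.1

Rescale $r_{\nu_0}$ in space and amplitude to get a covariance $r$ with variance $\tau$ and $\lambda=1$. Its spectral density is at least $c\langle\xi\rangle^{-40}$. Let $\chi_0$ be a radial $C^\infty$ function with compact support, equal to $1$ on $T-T$. For $R>0$, set
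$$\tilde r=r+\tau'\,b(\cdot/R)+\tau'\chi_0\,\big(1-b(\cdot/R)\big).$$
The second term is a covariance function. The third has fixed support and tends to $0$ with all its derivatives as $R\to\infty$. Its Fourier transform is therefore $o(1)\langle\xi\rangle^{-40}$, uniformly in $\xi$. For large $R$, it follows that $\tilde r$ is the covariance of a field of $\mathcal M_2$.

On $T-T$ we have $\tilde r=r+\tau'$. So this field has variance $\tau+\tau'$ and $\lambda=1$. On $T$ it has the law of $X+\sqrt{\tau'}Z$, where $X$ has covariance $r$ and $Z\sim\mathcal N(0,1)$ is independent of $X$. By (3) and Fubini's theorem,
$$G(m,\tau+\tau')=\mathbb E\big[G(m-\sqrt{\tau'}Z,\tau)\big].\qquad\square$$

#### Proof of Proposition 2.2

Let $\varsigma_k$ be the uniform probability on the circle of radius $k$. Put
$$\nu_\infty=\nu_0+\sum_{j\ge1}k_j^{-30}\varsigma_{k_j},\qquad\nu^*=\nu_\infty+\nu_1.$$
Fix a large $n$, and write $k=k_n$ and $R=k^{6/7}$. Let $S$ be the union of the disc $\{\|\eta\|\le R\}$ and the circle $\{\|\eta\|=k\}$. The disc contains all the circles of index $j<n$.

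Define $\nu$ by multiplying $\nu_\infty$ by $k^{-30}$ on the disc and by $1/2$ on the circle. The second spectral moment of $X_\nu$ satisfies $\lambda_n\ge k^{-28}/4$. We apply Lemma A.1 to the pair $(\nu,\nu^*)$.

*Control of $D$.* We have $a^*/a\le Ck^{30}$ everywhere, and there are $O(k^{12/7})$ lattice points within distance $k^{1/2}$ of $S$.

At any other lattice point, $d=\mathrm{dist}(\xi,S)$ satisfies $\|\xi\|\le k+d\le2d^2$. The measure $\nu_\infty-\nu$ is supported in $S$, so (8) gives $a^*-a\le C\langle\xi\rangle^{-43}$. Hence $1-a/a^*\le C\langle\xi\rangle^{-3}\le1/2$ at such points, and their total contribution is bounded. Thus
$$D\le Ck^{12/7}\log k=o(k^{7/4}).$$

*Control of $V_0$.* Split $a=a_{\rm I}+a_{\rm II}+a_{\rm III}$. The three terms come from the restriction of $\nu$ to $S$, from $\nu_0$ outside the disc, and from the circles of index $j>n$. Since $a^*-a\ge a_{\rm I}+a_1$,
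$$\frac{a^2}{a^*-a}\le3a_{\rm I}+\frac{3a_{\rm II}^2}{a_1}+\frac{3a_{\rm III}^2}{a_1}.$$
By (8), $\sum a\le Ck^{-30}$. Using (8) again, with $a_{\rm II}\le a_0$ and $k_{n+1}=k^2$, we get
$$\sum\frac{a_{\rm II}^2}{a_1}\le C\sum\langle\xi\rangle^3a_{\rm II}\le CR^{-35}=Ck^{-30},$$
$$\sum\frac{a_{\rm III}^2}{a_1}\le C\Big(\sum\langle\xi\rangle^{22}a_{\rm III}\Big)^2\le C\Big(\sum_{j>n}k_j^{-8}\Big)^2\le Ck^{-32}.$$
So $V_0\le Ck^{-30}$. The variance of $X_\nu$ is $\sigma_n^2=\sum a$, and therefore $\tau_n:=\sigma_n^2/\lambda_n\le Ck^{-2}$.

*Conclusion.* Lemma A.1(i), applied to the fixed pair $(\nu^*,\nu^*+\nu_1)$, gives $\mathbb E[\Phi(X_{\nu^*}-u)]\le Ce^{Cu^2}$ for all $u$. If $\Phi(X_\nu-u)\ne0$, then $\|X_\nu\|_{C^0}\ge|u|$. By Lemma A.1(ii),
$$\mathbb E[\Phi(X_\nu-u)]\le C\exp\big(D/2-ck^{30}u^2+Cu^2\big).$$
For large $n$ the term $Cu^2$ is absorbed. Taking $u=m\sqrt{\lambda_n}$ and using (3) ends the proof. $\square$

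#### Proof of Proposition 2.3

It suffices to treat $x\to+\infty$, since the case $x\to-\infty$ is the same argument applied to $\Phi(-y)$.

Let $\varepsilon>0$ be small, $R=\varepsilon^{-1/8}$ and $\theta=\varepsilon^{-2}$. Split $\nu_0=\nu+\nu'$, where
$$\nu'=(1-\varepsilon^2)\mathbf 1_{\{\|\eta\|\le R\}}\,\nu_0.$$
Let $U=X_\nu$ and $U'=X_{\nu'}$ be independent. Since $\varepsilon^2\nu_0\le\nu\le\varepsilon^2\langle\eta\rangle^{16}\nu_0$, we have
$$a_0\le\theta a_\nu\le C\langle\xi\rangle^{-24}. \tag{9}$$
Let $\sigma^2$ and $\lambda$ be the parameters of $U$. By (9), $\lambda\asymp\varepsilon^2$. So $x=\theta\sqrt\lambda\asymp1/\varepsilon$, and by continuity $x$ takes all large values as $\varepsilon$ varies. By (3) and (4),
$$|A(x)|\le C\varepsilon^{-1}I,\qquad I:=e^{-\theta^2\sigma^2/2}\int_{\mathbb R}e^{\theta u}\,\mathbb E[\Phi(U-u)]\,du. \tag{10}$$

*Change of measure.* For a $C^1$ function $y$, put
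$$W(y)=(1+\theta\|\nabla y\|_\infty)^2\exp\big(-\theta\max_Ty\big).$$
Integrating near a maximum point of $y$ shows that $1\le CW(y)\int_Te^{\theta y(t)}dt$. We insert this inequality in (10), with $y=U-u$. By the Cameron-Martin formula, the weight $e^{\theta U(t)-\theta^2\sigma^2/2}$ shifts $U$ by $\theta\,\mathrm{Cov}(U(\cdot),U(t))$. Setting $v=\theta\sigma^2-u$, we obtain
$$I\le C\sup_{t\in T}\int_{\mathbb R}\mathbb E\big[W(y)\Phi(y)\big]\,dv, \tag{11}$$
where from now on
$$y=U+\pi_t+v,\qquad\pi_t(t')=-\theta\sum_\xi a_\nu(\xi)\big(1-\cos(\xi\cdot(t'-t))\big).$$

All the constants below are independent of $\varepsilon$, $t$ and $v$. By (9) and the choice of $L$,
$$\|\pi_t\|_{C^1}\le C,\qquad\pi_t(t')\le-c_1\|t'-t\|^2\quad\text{for }t'\in T. \tag{12}$$
Also by (9), the coefficients of $f=\pi_t+v$ satisfy $\sum f_\xi^2/a_1\le C(1+v^2)$. Lemma A.1(i), with $\nu^*=\nu_0+2\nu_1$, therefore gives
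$$\mathbb E\big[\Phi(X_{\nu_0+q\nu_1}+\pi_t+v)\big]\le Ce^{C_1v^2},\qquad0\le q\le1. \tag{13}$$

Write $N=\|U\|_{C^1}$ and $M=\max_Ty$. Then $|M-v|\le N$. If $\Phi(y)\ne0$, then $y$ has a zero in $T$, and so
$$M\ge0,\qquad|v|\le N+M,\qquad|v|\le N+C,\qquad W(y)\le C\varepsilon^{-4}(1+N)^2e^{-M/\varepsilon^2}. \tag{14}$$
We split (11) according to the event $\mathcal B=\{N+M>\varepsilon^{1/2}\}$.

*Control on $\mathcal B$.* Apply Lemma A.1(ii) to the pair $(\nu,\nu_0+\nu_1)$. Since $a^*-a\ge a_1$, (9) gives $V_1\le C\varepsilon^2$. We have $a^*/a\le C\varepsilon^{-2}$ everywhere, and (8) gives $1-a/a^*\le C\langle\xi\rangle^{-3}$ for $\|\xi\|>2R$. Hence $D\le CR^2\log(1/\varepsilon)=o(1/\varepsilon)$. Together with (13), this yields
$$\mathbb E\big[\Phi(y)\,e^{c_2N^2/\varepsilon^2}\big]\le C\exp\big(D/2+C_1v^2\big).$$

On $\mathcal B\cap\{\Phi(y)\neq0\}$, we have $(M+c_2N^2/2)/\varepsilon^2\ge c/\varepsilon$. For small $\varepsilon$, (14) then implies on this event
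$$W(y)\,e^{-c_2N^2/\varepsilon^2}\le\exp\big(-c/\varepsilon-(C_1+1)v^2\big).$$
So the contribution of $\mathcal B$ to (11) is bounded.

*Control outside $\mathcal B$.* If $\Phi(y)\neq0$ and $\mathcal B$ fails, then $|v|\le\varepsilon^{1/2}$ and $W(y)\le C\varepsilon^{-4}$. Put $\delta=2\varepsilon^{1/4}/\sqrt{c_1}$. By (12),
$$y(t')\le-\tfrac{c_1}2\|t'-t\|^2\qquad\text{for }t'\in T\text{ with }\|t'-t\|\ge\delta. \tag{15}$$
The image is thus confined to a small disc. We now add back the missing field $U'$ away from this disc, without changing the image.

Let $0\le\chi\le1$ be a smooth cutoff on the torus $\mathbb R^2/L\mathbb Z^2$. We take it equal to $1$ on the disc $B(t,\delta)$ and supported in $B(t,2\delta)$, with $\|\chi\|_{C^{22}}\le C\delta^{-22}$. Let $\Omega$ be the event
$$\|\chi U'\|_{C^{22}}\le\varepsilon\quad\text{and}\quad|U'(t')|\le\tfrac{c_1}4\|t'-t\|^2\ \text{ for }t'\in T\text{ with }\|t'-t\|\ge\delta.$$
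On $\Omega$ and under (15), the functions $y$ and $y+(1-\chi)U'$ have the same sign on $T$. Since $\Omega$ is independent of $U$,
$$\mathbb P(\Omega)\,\mathbb E[\Phi(y)\mathbf 1_{\mathcal B^c}]\le\mathbb E\big[\mathbf 1_\Omega\,\Phi(U-\chi U'+U'+\pi_t+v)\big].$$

Conditionally on $U'$, apply Lemma A.1(i) to the pair $(\nu,\nu+\varepsilon^2\nu_1)$ and to $f=-\chi U'$. Here $D\le\sum a_1/a_0<\infty$. On $\Omega$, Parseval's identity gives $\sum f_\xi^2/(\varepsilon^2a_1)\le C$. As $\nu+\nu'=\nu_0$, we conclude from (13) that, for $|v|\le1$,
$$\mathbb P(\Omega)\,\mathbb E[\Phi(y)\mathbf 1_{\mathcal B^c}]\le C\,\mathbb E\big[\Phi(X_{\nu_0+\varepsilon^2\nu_1}+\pi_t+v)\big]\le C. \tag{16}$$

*Lower bound for $\mathbb P(\Omega)$.* By the Cauchy-Schwarz inequality and (8),
$$\mathbb E\|U'\|_{C^{100}}\le C\Big(\sum\langle\xi\rangle^{204}a_{\nu'}\Big)^{1/2}\le C_2R^{100}.$$
Consider the following symmetric convex events.

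1. $\|U'\|_{C^{100}}\le2C_2R^{100}$. Its probability is at least $1/2$.
2. The Hessian of $U'$ has operator norm at most $c_1/4$ everywhere. By Anderson's inequality, its probability is at least that of the same event for $X_{\nu_0}$, which is a positive constant.
3. Each of the $5050$ partial derivatives of $U'$ at $t$, of orders $0$ to $99$, is at most $\varepsilon^7$ in modulus. Each of these $5050$ events has probability at least $c\varepsilon^7R^{-100}=c\varepsilon^{39/2}$.

Suppose that they all occur. By Taylor's formula, the derivatives of $U'$ of order at most $22$ are bounded on $B(t,2\delta)$ by $C\varepsilon^7+CR^{100}\delta^{78}\le C\varepsilon^7$. Hence $\|\chi U'\|_{C^{22}}\le C\varepsilon^{3/2}$. Moreover, on $T$,
$$|U'(t')|\le C\varepsilon^7+\tfrac{c_1}8\|t'-t\|^2.$$
So $\Omega$ occurs when $\varepsilon$ is small. Royen's inequality then gives $\mathbb P(\Omega)\ge c\,\varepsilon^{98475}$.

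Combining this bound with (10), (11) and (16), we obtain
$$|A(x)|\le C\varepsilon^{-98480}\le Cx^{J-1}.\qquad\square$$

### A.3 Proof of Proposition 3.1

*Proof of (i).* For $0<\alpha<\alpha_*$, we have $(2\sin(h\xi_1/2))^{2p}\le C(h\|\xi\|)^{2\alpha}$, so that $v_h\le Ch^\alpha$. This gives convergence for $\beta<\alpha_*$.

Conversely, isotropy gives $v_h^2\ge c\,\Pi(1/h\le\|\xi\|\le2/h)$. If the series converges for some $\beta>0$, then $v_h\le Ch^\beta$. Summing over dyadic annuli shows that $\int\|\xi\|^{2\alpha}d\Pi<\infty$ for all $0<\alpha<\beta$. Thus $\beta\le\alpha_*$.

*Proof of (ii).* Fix a non-integer $\alpha\in(\alpha_*-1/100,\alpha_*)$. By Kolmogorov's criterion, $X$ is almost surely locally of Hölder class $C^\alpha$. For $t\in T$ and a unit vector $\mathbf e$, let
$$\zeta_i=\Delta_h^p\big[x\mapsto X(t+x\mathbf e)\big](ih),\qquad S_h(t,\mathbf e)=\Big(\frac1{n_h}\sum_{i=0}^{n_h-1}\zeta_i^2\Big)^{1/2}.$$
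We first compare $Q_{p,h}$ with $S_h$, and then $S_h$ with $v_h$.

*From the curve to its tangent line.* Let $P\in\Gamma$ and $\gamma=\gamma_P$. Since $X=u$ on $\Gamma$,
$$X(P+x\mathbf e)-u=-\gamma(x)B(x),\qquad B(x)=\int_0^1\partial_{\mathbf n}X\big(P+x\mathbf e+q\gamma(x)\mathbf n\big)\,dq.$$
Near $0$, $\gamma$ is $C^\alpha$ and $B$ is $C^{\alpha-1}$, with $B(0)=\|\nabla X(P)\|$. Put $\tilde B=B-B(0)$.

Let $0\le x\le h^{3/4}$. On the interval $[x,x+ph]$, we have $\gamma=O(h^{3/2})$ and $\tilde B=O(h^{3/4})$. Let $P_1$ and $P_2$ be the Taylor polynomials of $\gamma$ and $\tilde B$ at $x$, of degrees $\lfloor\alpha\rfloor$ and $\lfloor\alpha\rfloor-1$. On the same interval, $\gamma-P_1=O(h^\alpha)$ and $\tilde B-P_2=O(h^{\alpha-1})$. Therefore
$$\gamma\tilde B-P_1P_2=\gamma\,(\tilde B-P_2)+(\gamma-P_1)P_2=O(h^{\alpha+1/2}),$$
uniformly in $x$. The polynomial $P_1P_2$ has degree less than $p$, so $\Delta_h^p$ annihilates it. Hence
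$$\Delta_h^p(\gamma B)(x)=B(0)\,\Delta_h^p\gamma(x)+O(h^{\alpha+1/2}).$$
By the triangle inequality,
$$\|\nabla X(P)\|\,Q_{p,h}(P)=S_h(P,\mathbf e)+O(h^{\alpha+1/2}). \tag{17}$$

*Concentration of $S_h$.* The pair $(P,\mathbf e)$ depends on $X$, so we need a bound that is uniform in $(t,\mathbf e)$.

For fixed $(t,\mathbf e)$, the sequence $(\zeta_i)$ is centered, stationary and Gaussian, with variance $v_h^2\le Ch^{2\alpha}$. By isotropy, $r(t)=\int J_0(\|\xi\|\|t\|)\,d\Pi(\xi)$, where $J_0$ is the Bessel function. Up to sign, $\mathrm{Cov}(\zeta_0,\zeta_i)$ is thus the $\Pi$-integral of the $2p$-th central difference of $J_0$, with step $d=h\|\xi\|$, at the point $id$.

Every derivative of $J_0$, including $J_0$ itself, is $O((1+|x|)^{-1/2})$. So for $|i|\ge2p$, this difference is bounded by
$$C\min(1,d^{2p})\,(|i|d)^{-1/2}\le C|i|^{-1/2}d^{2\alpha}.$$
It follows that $|\mathrm{Cov}(\zeta_0,\zeta_i)|\le C(1+|i|)^{-1/2}h^{2\alpha}$ for all $i$. The covariance matrix of $(\zeta_i)_{0\le i<n_h}$ therefore has operator norm at most $Ch^{2\alpha}n_h^{1/2}$.

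Consequently, $S_h(t,\mathbf e)$ is a Lipschitz function of a standard Gaussian vector, with constant
$$L_h\le Ch^\alpha n_h^{-1/4}\le Ch^{\alpha+1/16}.$$
We have $\mathbb E[S_h^2]=v_h^2$, and $\mathbb V(S_h)\le L_h^2$ by the Gaussian Poincaré inequality. Hence $|\mathbb E[S_h]-v_h|\le L_h$. For small $h$, Gaussian concentration gives
$$\mathbb P\big(|S_h(t,\mathbf e)-v_h|>h^{\alpha+1/20}\big)\le2\exp\big(-ch^{-1/40}\big).$$

Take an $h^{\alpha+1}$-net of the set of pairs $(t,\mathbf e)$. Its size is polynomial in $1/h$. The map $(t,\mathbf e)\mapsto S_h(t,\mathbf e)$ is Lipschitz, with a constant at most $C\sup\|\nabla X\|$, the supremum being taken over a fixed neighbourhood of $T$. A union bound and the Borel-Cantelli lemma show that, almost surely,
$$\sup_{t,\mathbf e}|S_h(t,\mathbf e)-v_h|=O(h^{\alpha+1/20}). \tag{18}$$
Since $\alpha+1/20>\alpha_*+1/25$, (17) and (18) prove (ii). $\square$
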